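\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\ol}{\overline}
\newcommand{\wdt}{\widetilde}
\newcommand{\tm}{\times}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\bf On a product formula for the paraunitary matrix\\ in exact spectral factorization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.6cm

{\small {\bf Abstract.} We give a short proof of the theorem of Ephremidze, Mishuris and Spitkovsky on the exact construction of the rational paraunitary matrix in the Janashia--Lagvilava method. The matrix is written as a diagonal factor times a product of Blaschke--Potapov factors, one for each pole, and each of these is obtained by evaluating one row vector at one point. The proof uses neither the matrix spectral factorization theorem nor a system of linear equations, and it treats simple and multiple poles alike. As a corollary, the matrix can be found exactly even when the poles are not known.}

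\vskip0.2cm\noindent{\small {\em MSC:} 47A68, 65T60}

\vskip0.2cm\noindent{\small {\em Keywords:} Matrix spectral factorization, paraunitary matrix functions, Blaschke--Potapov products}

\section{Introduction}\label{S1}

A spectral factor of a matrix function $S$, positive definite almost everywhere on the unit circle $\bT$, is an outer matrix function $S_+$ in the unit disk $\bD$ with
\[
S(t)=S_+(t)S_+^*(t),\qquad t\in\bT.
\]
For rational $S_+$, ``outer'' means analytic and nonsingular in $\bD$. Such factors are needed in prediction, control and filter design; see \cite{SK} for a survey of the ways to compute them.

The method of Janashia and Lagvilava \cite{JL,JLE} starts from a triangular factor of $S$ and makes its rows analytic one after another. Each step comes down to the following problem. Given an $m\tm m$ matrix function
\begin{equation}\label{F}
F=\begin{pmatrix} I_{m-1}&0\\ \phi&1\end{pmatrix},\qquad \phi=(\phi_1,\ldots,\phi_{m-1}),
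\end{equation}
find a paraunitary matrix function with determinant $1$, of the form
\begin{equation}\label{form}
U=\begin{pmatrix}u_{11}&\cdots&u_{1m}\\ \vdots&&\vdots\\ u_{m-1,1}&\cdots&u_{m-1,m}\\[1mm] \wdt{u_{m1}}&\cdots&\wdt{u_{mm}}\end{pmatrix},
\end{equation}
such that all $u_{ij}$ and the product $FU$ are analytic in $\bD$. Here $\wdt u(z)=\ol{u(1/\ol z)}$. For Laurent polynomials $\phi_j$ the solution is given in \cite{JLE,EL}. Ephremidze, Mishuris and Spitkovsky solved the problem exactly for rational $\phi_j$, and our purpose is to give a simpler proof of their result. In its statement, $\calR_+$ is the ring of rational functions without poles in $\bD$, and $\calR_-$ consists of the rational functions which vanish at infinity and have all their poles in $\bD$.

\begin{theorem}[{\cite[Th.~1.1]{EMS}}]\label{T1}
Let $F$ be given by \eqref{F} with $\phi_j\in\calR_-$. There is exactly one paraunitary matrix function $U$ such that
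\begin{equation}\label{cond}
\det U=1,\qquad U(1)=I_m,\qquad FU\in\calR_+^{m\tm m}.
\end{equation}
It has the form \eqref{form} with all $u_{ij}\in\calR_+$. If the poles of the functions $\phi_j$ are known, then $U$ can be constructed explicitly, namely by formulas \eqref{w0}--\eqref{U} below.
\end{theorem}

The proof in \cite{EMS} has two stages. First, the existence and uniqueness of $U$ are deduced from the matrix spectral factorization theorem, applied to $F\wdt F$. Then the columns of $U$ are shown to satisfy a system of boundary conditions, and Laurent expansions at every pole turn these conditions into as many as $m(N+1)$ equations for the partial fraction coefficients of a column and their conjugates, where $N$ is the degree of the least common denominator of the $\phi_j$. The same boundary conditions underlie the polynomial case \cite{JLE,EL} and its recent versions for the real line \cite{E24} and for block matrices \cite{WEGV}; a simple derivation of them is given in \cite{ES}.

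We replace both stages by a single recursion. Let $b$ be a Blaschke product of degree $N$ which cancels the poles of $\phi$. If we put $U=\diag(1,\ldots,1,1/b)\,\Theta$, then the last row of $FU$ is $(b\phi,1)\Theta/b$. So it is enough to find an analytic paraunitary $\Theta$ with determinant $b$ which makes the row $(b\phi,1)\Theta$ divisible by $b$. This can be done one zero of $b$ at a time.

The elementary factors which do it are due to Potapov \cite{P}. They are standard in the theory of filter banks \cite{V} and in the tangential Schur algorithm (see \cite{HOP}), and cancelling poles and zeros one by one is a classical way to factorize matrix functions \cite{C,VD}. The earlier argument closest to ours is Ephremidze's elementary proof of the polynomial spectral factorization theorem \cite{E14}. Applied to $F$, it would clear the poles column by column, and then remove the resulting zeros of the determinant, up to $(m-1)N$ of them, by finding a null vector of an $m\tm m$ matrix for each. The normalization and the form \eqref{form} would have to be obtained afterwards. What we add is the reduction to the single row $(b\phi,1)$. It leaves one pass of $N$ steps with nothing to solve, and the required properties of $U$ can be read off from the factors.

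For completeness, we also prove the application to spectral factorization, following the reduction used in \cite{JLE,EMS}.

\begin{theorem}[{\cite[Th.~1.2]{EMS}}]\label{T2}
Let $S$ be an $r\tm r$ Laurent polynomial matrix, positive definite a.e.\ on $\bT$. Let $S=M\wdt M$, where $M$ is rational and lower triangular, and its diagonal entries $f_1,\ldots,f_r$ have neither zeros nor poles in $\bD$. Given the entries of $M$ and their poles in $\bD$, one can construct a polynomial spectral factor of $S$.
\end{theorem}

Finally, we show that the knowledge of the poles can be dropped from Theorem~\ref{T1}, at the price of solving a linear system.

\begin{corollary}\label{C1}
The matrix $U$ of Theorem~\ref{T1} can be constructed from the coefficients of the numerators and denominators of the $\phi_j$ alone. In particular, if these lie in a subfield of $\bC$ closed under conjugation, then $U$ is defined over that subfield.
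\end{corollary}

Section~\ref{S2} fixes the notation and Section~\ref{S3} records two elementary facts. Theorem~\ref{T1} is proved in Section~\ref{S4}. The later sections, which that proof does not use, contain the proofs of Theorem~\ref{T2} (Section~\ref{S5}) and Corollary~\ref{C1} (Section~\ref{S6}), and two examples (Section~\ref{S7}).

\section{Notation and definitions}\label{S2}

We write $\mathcal S^{m\tm n}$ for the $m\tm n$ matrices over a set $\mathcal S$, $I=I_m$ for the identity matrix, $e_1,\ldots,e_m$ for its columns, and $A^*$ for the conjugate transpose of $A$. The polynomials of degree at most $N$ form the space $\calP_N^+$. Note that functions in $\calR_+$ may have poles on $\bT$.

For a rational matrix function $G$, put $\wdt G(z)=G(1/\ol z)^*$. Then $\wdt{GH}=\wdt H\wdt G$, and $\wdt G=G^*$ on $\bT$. A square rational matrix function $U$ is {\em paraunitary} if $U\wdt U=I$. Its entries are then bounded by $1$ on $\bT$, so they have no poles there.

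To {\em construct} a rational function is to obtain the coefficients of its numerator and denominator from the data by finitely many arithmetic operations, conjugations and comparisons with zero.

\section{Preliminary observations}\label{S3}

\subsection*{3.1}
If $W$ and $\wdt W$ have entries in $\calR_+$ and $W$ has no poles on $\bT$, then $W$ is constant. Indeed, it has no poles on the Riemann sphere.

\subsection*{3.2}
For $a\in\bD$, the Blaschke factor
\[
\beta_a(z)=\frac{1-\ol a}{1-a}\cdot\frac{z-a}{1-\ol a z}
\]
belongs to $\calR_+$ and satisfies $\wdt{\beta_a}=1/\beta_a$ and $\beta_a(1)=1$. Its only zero is a simple zero at $a$. If $P\in\bC^{m\tm m}$ is an orthogonal projection of rank one, then
\[
B=I-P+\beta_aP
\]
equals $\diag(\beta_a,1,\ldots,1)$ in a suitable orthonormal basis of $\bC^m$, and in the same basis $\beta_a\wdt B=\diag(1,\beta_a,\ldots,\beta_a)$. Hence
\begin{equation}\label{B}
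B\wdt B=I,\qquad \det B=\beta_a,\qquad B(1)=I,\qquad B,\ \beta_a\wdt B\in\calR_+^{m\tm m}.
\end{equation}

\section{Constructive proof of Theorem \ref{T1}}\label{S4}

{\em Construction.} Let $a_1,\ldots,a_N\in\bD$ be the zeros of the least common denominator of the $\phi_j$, repeated according to multiplicity. Put $b_k=\beta_{a_k}$, $b=b_1\cdots b_N$, and
\begin{equation}\label{w0}
w_0=(b\phi_1,\ldots,b\phi_{m-1},1)\in\calR_+^{1\tm m}.
\end{equation}
For $k=1,\ldots,N$, given $w_{k-1}\in\calR_+^{1\tm m}$, let $v_k=w_{k-1}(a_k)$ and
\begin{equation}\label{rec}
P_k=\frac{v_k^*v_k}{v_kv_k^*},\qquad B_k=I-P_k+b_kP_k,\qquad w_k=\frac{w_{k-1}B_k}{b_k}
\end{equation}
(should $v_k$ be zero, take $P_k=e_1e_1^*$). Then $P_k$ is an orthogonal projection of rank one with $v_kP_k=v_k$. Thus the row $w_{k-1}(I-P_k)$ vanishes at $a_k$, and
\[
w_k=w_{k-1}P_k+\frac{w_{k-1}(I-P_k)}{b_k}\in\calR_+^{1\tm m},
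\]
so the recursion can be continued. Define
\begin{equation}\label{U}
U=\diag(1,\ldots,1,1/b)\,B_1B_2\cdots B_N.
\end{equation}

{\em Verification.} By \eqref{B}, every factor in \eqref{U} is paraunitary and equals $I$ at $z=1$, so the same holds for $U$. Also $\det U=b^{-1}b_1\cdots b_N=1$. The first $m-1$ rows of $U$ are rows of $B_1\cdots B_N\in\calR_+^{m\tm m}$, and for the last row we have
\[
\wdt Ue_m=(b_N\wdt{B_N})\cdots(b_1\wdt{B_1})\,e_m\in\calR_+^{m\tm 1}.
\]
Hence $U$ has the form \eqref{form} with $u_{ij}\in\calR_+$. The first $m-1$ rows of $FU$ are those of $U$, and its last row is
\[
(\phi,1)\,U=\frac{w_0B_1\cdots B_N}{b_1\cdots b_N}=w_N\in\calR_+^{1\tm m}.
\]
This proves \eqref{cond}.

{\em Uniqueness.} Here the argument is the standard one. Let $V$ be another paraunitary matrix function satisfying \eqref{cond}. The matrices $FU,FV\in\calR_+^{m\tm m}$ have determinant $1$, so their inverses lie in $\calR_+^{m\tm m}$ as well. Therefore both
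\[
W:=\wdt UV=(FU)^{-1}(FV)\quad\text{and}\quad \wdt W=\wdt VU=(FV)^{-1}(FU)
\]
lie in $\calR_+^{m\tm m}$. Being paraunitary, $W$ has no poles on $\bT$. By 3.1, $W=W(1)=I$, that is, $V=U$. \qed

\begin{remark}
The proof works for arbitrary rational $\phi_j$ and any points $a_k\in\bD$ for which \eqref{w0} holds. If the $\phi_j$ are polynomials in $1/z$ of degree at most $N$, take all $a_k=0$. Then $B_k=I-P_k+zP_k$, so the $u_{ij}$ and the entries of $FU$ belong to $\calP_N^+$. This recovers the polynomial case treated in \cite{JLE,EL}.
\end{remark}

\section{Constructive proof of Theorem \ref{T2}}\label{S5}

Let $Z$ be the set of poles of $M$ in $\bD$. Starting from $M_1=M$, we construct
\[
M_m=M_{m-1}\diag(U_m,I_{r-m}),\qquad m=2,\ldots,r,
\]
where $U_m$ is an $m\tm m$ paraunitary matrix function with determinant $1$, so that the first $m$ rows of $M_m$ have entries in $\calR_+$ and all poles of $M_m$ in $\bD$ lie in $Z$. The matrix $M_1$ has these two properties.

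Suppose $M_{m-1}$ has been constructed. Its columns $m,\ldots,r$ are still those of $M$. Hence its first $m$ rows vanish beyond column $m$, and its upper left $m\tm m$ block is
\[
\begin{pmatrix}G&0\\ \zeta&f_m\end{pmatrix},\qquad G\in\calR_+^{(m-1)\tm(m-1)}.
\]
The poles of the row $\zeta/f_m$ in $\bD$ lie in the known set $Z$. Taking principal parts at these points, we construct the decomposition $\zeta/f_m=\phi+\psi$, where $\phi$ has entries in $\calR_-$ and $\psi$ has entries in $\calR_+$. Define $F$ by \eqref{F} and let $U_m$ be the matrix \eqref{U}. Its poles in $\bD$ are zeros of $b$, so they lie in $Z$, and
\[
\begin{pmatrix}G&0\\ \zeta&f_m\end{pmatrix}U_m=\begin{pmatrix}G&0\\ f_m\psi&f_m\end{pmatrix}FU_m\in\calR_+^{m\tm m}.
\]
This completes the step.

The matrix $S_+=M_r\in\calR_+^{r\tm r}$ satisfies $S_+\wdt{S_+}=S$, and $\det S_+=f_1\cdots f_r$ has no zeros in $\bD$. So $S_+$ is a spectral factor. It has no poles on $\bT$, where $S_+S_+^*=S$ is bounded, and none in $1<|z|<\infty$, where $S_+=S\,(\wdt{S_+})^{-1}$. Hence it is a polynomial. \qed

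\section{Construction without the poles}\label{S6}

We now prove Corollary~\ref{C1}. Let $q$ be the least common denominator of the $\phi_j$, normalized by $q(1)=1$; it is found by the Euclidean algorithm. Put $N=\deg q$ and $p_j=q\phi_j\in\calP_N^+$. For $p\in\calP_N^+$, write $p^\sharp=z^N\wdt p\in\calP_N^+$. In the notation of Section~\ref{S4},
\[
q=\prod_{k=1}^N\frac{z-a_k}{1-a_k},\qquad q^\sharp=\prod_{k=1}^N\frac{1-\ol{a_k}z}{1-\ol{a_k}},\qquad b=\frac q{q^\sharp}.
\]
The entries of $q^\sharp B_1\cdots B_N$ belong to $\calP_N^+$. By \eqref{U}, every column of $U$ therefore has the form
\begin{equation}\label{x}
x=\Big(\frac{y_1}{q^\sharp},\ldots,\frac{y_{m-1}}{q^\sharp},\frac{y_m}{q}\Big)^T,\qquad y_i\in\calP_N^+.
\end{equation}
We claim that $Ue_j$ is the only vector \eqref{x} such that
\begin{equation}\label{bc}
x(1)=e_j,\qquad Fx\in\calR_+^{m\tm1},\qquad \wdt xF^{-1}\in\calR_+^{1\tm m}.
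\end{equation}
(The last two relations are the boundary conditions of \cite{JLE,EMS}.) Indeed, $Ue_j$ satisfies \eqref{bc} by \eqref{cond} and the identity $\wdt UF^{-1}=(FU)^{-1}$. Conversely, if \eqref{x} and \eqref{bc} hold, then $\wdt Ux=(FU)^{-1}(Fx)$ and $\wdt xU=(\wdt xF^{-1})(FU)$ have entries in $\calR_+$ and no poles on $\bT$. By 3.1, $\wdt Ux$ equals its value $e_j$ at $z=1$, which proves the claim.

Now $\wdt x=(y_1^\sharp/q,\ldots,y_{m-1}^\sharp/q,\,y_m^\sharp/q^\sharp)$. Since $\bD$ contains all zeros of $q$ and no zeros of $q^\sharp$, conditions \eqref{bc} are equivalent to $(y_1(1),\ldots,y_m(1))^T=e_j$ together with
\begin{align*}
p_1y_1+\cdots+p_{m-1}y_{m-1}+q^\sharp y_m&\equiv0\pmod q,\\
q^\sharp y_i^\sharp-p_iy_m^\sharp&\equiv0\pmod q,\qquad 1\le i<m.
\end{align*}
Equate the coefficients of the remainders modulo $q$ to zero, and conjugate the equations coming from the second line. The result is a linear system for the coefficients of $y_1,\ldots,y_m$, constructed from $q$ and the $p_i$ alone. By the claim it has exactly one solution, which Gaussian elimination finds. \qed

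\section{Numerical examples}\label{S7}

\subsection*{7.1}
In the second example of \cite[Section~8]{EMS},
\[
\phi=\Big(\frac{11}{2(6z+5)},\ \frac{-11}{6(6z+5)}\Big),
\]
and $U$ is computed there from a $6\tm6$ system with three right-hand sides. In our notation $N=1$, $a_1=-5/6$, $b=(6z+5)/(5z+6)$ and $v_1=w_0(-5/6)=(3,-1,1)$. Formula \eqref{U} gives
\[
U(z)=\diag\Big(1,1,\frac{5z+6}{6z+5}\Big)\left[I_3+\frac{z-1}{11(5z+6)}\begin{pmatrix}9&-3&3\\-3&1&-1\\3&-1&1\end{pmatrix}\right].
\]
Applying $U$ to $\frac1{11}(6,9,2)^T$, we get $\big(\frac{3z+3}{5z+6},\frac{4z+5}{5z+6},\frac{z+1}{6z+5}\big)^T$, which is the vector prescribed in that example.

\subsection*{7.2}
For a double pole, let $m=2$ and $\phi_1=z^{-1}+z^{-2}$, so that $a_1=a_2=0$. The recursion \eqref{rec} gives
\[
w_0=(1+z,\,1),\qquad w_1=\tfrac12(3+z,\,1+z),\qquad w_2=\tfrac15(7+3z,\,4+z),
\]
with $v_1=(1,1)$ and $v_2=\frac12(3,1)$. Hence
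\begin{align*}
U(z)&=\frac1{20}\begin{pmatrix}1&0\\0&z^{-2}\end{pmatrix}\begin{pmatrix}z+1&z-1\\z-1&z+1\end{pmatrix}\begin{pmatrix}9z+1&3z-3\\3z-3&z+9\end{pmatrix}\\
&=\frac15\begin{pmatrix}1+z+3z^2&-3+2z+z^2\\3-2z^{-1}-z^{-2}&1+z^{-1}+3z^{-2}\end{pmatrix},
\end{align*}
and multiplication confirms that $(\phi_1,1)\,U=w_2$.

\end{document}
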